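# Randomized Learnability Implies Vanishing Regret in Discriminative Feature Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Discriminative Feature Feedback (DFF), an online learner justifies each prediction by an earlier example, and after a mistake it receives a feature that separates the two examples. Iverson et al. (2026) found a teacher class that no deterministic algorithm can learn, but on which a randomized algorithm makes $k+O(\sqrt{k\log k}+\log T)$ expected mistakes in $T$ rounds with $k$ obliviously chosen exceptions. We show that vanishing regret is attainable for *every* teacher class that a randomized algorithm can learn in the realizable setting. If the optimal expected realizable mistake bound is $r$, then a single algorithm, which knows neither $k$ nor $T$, makes $k+O(k^{1-1/m})$ expected mistakes, where $m=\max\{2,\lfloor r\rfloor\}$. For every $m$, some class requires regret of this order. For the class of Iverson et al., we obtain the tight bound $k+\Theta(\sqrt k)$. We also give a class with two labels and the same tight bound, on which an adaptive adversary forces $T/2$ expected mistakes without using any exceptions.

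**Keywords:** Discriminative Feature Feedback, mistake bounds, randomization, oblivious adversaries, chaining

## 1. Introduction

Discriminative Feature Feedback (Dasgupta et al., 2018) models learning from a teacher who explains errors. The learner predicts the label of a new example by pointing to an earlier example that it believes has the same label. If it is wrong, the teacher reveals the label, together with a feature that tells the two examples apart. The information that the learner receives therefore depends on its own choices.

For general teacher classes, Bar Oz et al. (2026) showed that the optimal deterministic mistake bound in the realizable setting equals a combinatorial parameter, the DFF dimension. Iverson, Lechner and Sabato (2026) then showed that this dimension does not govern randomized algorithms. Their class $\mathcal T_3$ has an infinite DFF dimension, but can be learned with two expected mistakes. Their main theorem concerns an oblivious adversary that departs from the true teacher in at most $k$ of $T$ rounds. It gives an algorithm for $\mathcal T_3$, tuned to $k$ and $T$, with an expected mistake bound of

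$$k+O\big(\sqrt{k\log k}+\log T\big).$$

That algorithm relies on a special property of $\mathcal T_3$: one feature can reveal the entire teacher. It leaves open which other classes have vanishing regret, at what rate, and whether the two logarithms are needed.

We show that a finite randomized mistake bound in the realizable setting, which is clearly necessary for vanishing regret, is also sufficient. Its value determines the worst-case order of the regret, and neither logarithm is needed.

For the non-realizable setting, we contribute:

- A black-box conversion of realizable learners. If a learner makes at most $m\ge2$ mistakes with some fixed positive probability, the converted learner has regret $O(k^{1-1/m})$ against oblivious adversaries, uniformly in $T$.
- The tight mistake bound $k+\Theta(\sqrt k)$ for $\mathcal T_3$, and for every non-trivial class with an expected realizable mistake bound below $3$.
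- A matching regret lower bound of $k^{1-1/m}/8$ for every $m\geq 2$.

For the realizable setting, we contribute:

- A class with two labels and a history of four examples, which has a constant mistake bound against oblivious adversaries, while no learner beats random guessing against an adaptive one. The conversion thus applies even to classes that cannot be learned at all against adaptive adversaries.

### Related work

Exceptions in DFF were introduced by Dasgupta and Sabato (2020) and further studied by Sabato (2023), for a specific component model. For classes of finite DFF dimension $d$, Bar Oz et al. (2026) proved a mistake bound of $O(kd)$, and a matching lower bound for adaptive adversaries based on secret sharing (Shamir, 1979). Our two examples also use secret sharing. The closest work is Iverson et al. (2026). We take from it the adversary model, the encoding of information in features, and the idea of creating experts when exploration produces feedback.

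In Online Learning, Ben-David et al. (2009) reduce the non-realizable setting to the realizable one, using experts that guess where a realizable learner errs. Alon et al. (2021) removed the logarithmic factor from the resulting regret by chaining over learners that are updated on random subsamples. Ashkezari and Ben-David (2026) extended this optimal rate to arbitrary label sets, and Filmus et al. (2023) gave optimal bounds in terms of $k$. Raman et al. (2023) used Bernoulli subsamples to convert randomized realizable learners. We use subsampling and chaining as well. In these works, all the experts can be updated in every round. In DFF, a simulated learner that errs needs feedback on its own explanation, and only one explanation can be submitted per round. This is why exponents larger than $1/2$ appear.

Our rule for combining experts is built from known ideas. Cesa-Bianchi et al. (2017) arrange exponential-weights algorithms in a hierarchy and penalize losses to control variance. Chen et al. (2021) cancel variance terms across levels. Herbster and Warmuth (2001) obtain tracking guarantees by Bregman projection, and a shifted entropy is used by Buchbinder et al. (2014). We prove the version that we need in full.

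Realizable separations between oblivious and adaptive adversaries are known for bandit feedback, where the ratio is controlled by the number of labels (Filmus et al., 2024). Our separation is unbounded with two labels.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$. Fix a domain $\mathcal X$, a label set $\mathcal Y$, a feature set $\Phi\subseteq\{0,1\}^{\mathcal X}$, and a non-empty *history* $H\subseteq\mathcal X\times\mathcal Y$. A *teacher* (Bar Oz et al., 2026) is a pair $h=(f,\psi)$, where $f:\mathcal X\to\mathcal Y$ and $\psi:\mathcal X^2\to\Phi\cup\{\perp\}$. Whenever $f(x)\ne f(\hat x)$, the value $\psi(x,\hat x)$ must be a feature that equals $1$ on $x$ and $0$ on $\hat x$. A *teacher class* $\mathcal T$ is a set of teachers, which we take to agree with $H$.

In round $t$, the adversary supplies an example $x_t$ and a teacher $h_t=(f_t,\psi_t)$. The learner sees $x_t$ and outputs a pair $(\hat x_t,\hat y_t)$, which must belong to $H$ or be a previously observed labeled example. We call $\hat x_t$ the *explanation*. The learner then observes $y_t=f_t(x_t)$. If $\hat y_t\neq y_t$, it has made a mistake, and it also observes $\phi_t=\psi_t(x_t,\hat x_t)$. A randomized learner consists of a random seed and a measurable rule that maps the seed, the transcript of past rounds, and $x_t$ to an output.

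We use the adversaries of Iverson et al. (2026, Section 2 and Appendix A). An *oblivious* adversary fixes $(x_t,h_t)_{t\le T}$ in advance. The sequence is *$k$-non-realizable* if there are a *true teacher* $h^*\in\mathcal T$ and a set $B$ of at most $k$ *exceptions* such that $h_t=h^*$ for $t\notin B$. The teachers in the rounds of $B$ are arbitrary. The case $k=0$ is called *realizable*. An *adaptive* adversary may choose $(x_t,h_t)$ after seeing the learner's earlier outputs.

Let $\mathcal M_k^{\rm obl}(\mathcal A,\mathcal T,H)$ be the supremum of the expected number of mistakes of $\mathcal A$ over oblivious $k$-non-realizable sequences of all finite lengths. Let $\mathcal M_k^{\rm obl}(\mathcal T,H)$ be its infimum over $\mathcal A$. The class has *vanishing regret* if $\mathcal M_k^{\rm obl}(\mathcal T,H)\le k+o(k)$.

**Definition 1** *Let $m$ be a non-negative integer and $\delta\in(0,1]$. An $(m,\delta)$-learner for $(\mathcal T,H)$ is a learner that, on every oblivious realizable sequence, makes at most $m$ mistakes with probability at least $\delta$.*

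The following lower bound is Observation 7 of Iverson et al. (2026). We include a short proof.

**Observation 2** *If two teachers in $\mathcal T$ disagree on the label of some example, then $\mathcal M_k^{\rm obl}(\mathcal T,H)\ge k+\Omega(\sqrt k)$.*

**Proof** Repeat that example, choosing between the two teachers by fair coins, until each has been used at least $k$ times. The resulting sequence is $k$-non-realizable. After $2k$ rounds the less frequent teacher is short of $k$ uses by $\Omega(\sqrt k)$ in expectation, so the expected length is $2k+\Omega(\sqrt k)$. Each round is a mistake with conditional probability at least $1/2$. ∎

**Messages.** In both of our examples, $\mathcal Y=\{0,1\}$, $\mathcal X=\mathcal X_0\cup\{\star_1,\star_2,\dots\}$ and $\Phi=\{0,1\}^{\mathcal X}$. All teachers label every $\star_j$ by $0$. For distinct $x,\hat x\in\mathcal X_0$, a teacher *sends* $\mu\in\{0,1\}^{\mathbb N}$ by returning the indicator of $\{x\}\cup\{\star_j:\mu_j=1\}$. Under a fixed encoding, it can thus send an integer, or finitely many Boolean functions on a countable set. On every pair of distinct examples for which we specify no message, the teacher is *silent*: it returns the indicator of $\{x\}$, whether or not the two labels differ. When describing learners we ignore the points $\star_j$ and the examples of $H$, since their labels are known.

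## 3. Main Results

Our main theorem converts any $(m,\delta)$-learner into a learner with vanishing regret.

**Theorem 3** *For every integer $m\ge2$ and every $\delta\in(0,1]$ there is a constant $C_{m,\delta}$ with the following property. If $(\mathcal T,H)$ has an $(m,\delta)$-learner, then there is an algorithm $\mathcal A'$ such that, simultaneously for all $k\ge0$,*

$$\mathcal M_k^{\rm obl}(\mathcal A',\mathcal T,H)\le k+C_{m,\delta}\,(k+1)^{1-1/m}.$$

The theorem places no restriction on the DFF dimension, the number of labels or the size of the history.

**Corollary 4** *Let $r=\mathcal M_0^{\rm obl}(\mathcal T,H)$.*

1. *$(\mathcal T,H)$ has vanishing regret if and only if $r<\infty$.*
2. *If $r<\infty$ and $m=\max\{2,\lfloor r\rfloor\}$, then $\mathcal M_k^{\rm obl}(\mathcal T,H)\le k+O_r((k+1)^{1-1/m})$.*
3. *If $r<3$ and two teachers disagree on some label, then $\mathcal M_k^{\rm obl}(\mathcal T,H)=k+\Theta(\sqrt k)$. In particular, this holds for the pair $(\mathcal T_3,H_3)$ of Iverson et al. (2026).*

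**Proof** If $r<\infty$, some learner has an expected realizable mistake bound of at most $r'=(r+m+1)/2<m+1$. By Markov's inequality it is an $(m,1-r'/(m+1))$-learner, so Theorem 3 gives part 2. Part 1 follows, since $r\le\mathcal M_k^{\rm obl}(\mathcal T,H)$ for all $k$. Part 3 follows from part 2 and Observation 2. The pair $(\mathcal T_3,H_3)$ has $r\le2$ by Lemma 6 of Iverson et al. (2026). ∎

| Setting | Iverson et al. (2026) | This work |
|---|---|---|
| $\mathcal T_3$, oblivious adversary | $k+O(\sqrt{k\log k}+\log T)$, given $k$ and $T$ | $k+\Theta(\sqrt k)$, given neither [C4] |
| Any class with $r<\infty$, oblivious adversary | No general bound | $k+O(k^{1-1/m})$ [C4], tight for some class [T13] |
| Adaptive lower bound for a class with vanishing oblivious regret | $2k-2$ | $T/2$, already for $k=0$ [T5] |

Table 1: Expected mistake bounds, with $m=\max\{2,\lfloor r\rfloor\}$. C4 is Corollary 4, T5 is Theorem 5, and T13 is Theorem 13.

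Section 4 gives the realizable separation between the two adversaries. Section 5 proves Theorem 3 and the matching lower bound.

We have not optimized the constant $C_{m,\delta}$, which in our proof is exponential in $m/\delta$. For $m\ge3$, the exponent is optimal in the worst case over classes, but individual classes can be easier. For instance, binary Online Learning classes of any finite Littlestone dimension have regret $O(\sqrt k)$ (Filmus et al., 2023).

## 4. Oblivious and adaptive adversaries in the realizable setting

The class $\mathcal T_3$ has a constant realizable mistake bound against both adversaries. The next theorem shows that regret of order $\sqrt k$ is possible even when this fails as badly as it can.

**Theorem 5** *There is a class $\mathcal T_{\rm tree}$ with two labels, and a history $H_{\rm tree}$ of four examples, such that:*

- *Every deterministic learner errs in all rounds of some realizable sequence of any given length.*
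- *For every randomized learner and every $T$, an adaptive adversary forces at least $T/2$ expected mistakes in $T$ rounds, using one fixed teacher from the class throughout.*
- *$\mathcal M_k^{\rm obl}(\mathcal T_{\rm tree},H_{\rm tree})=k+\Theta(\sqrt k)$.*

Let $\mathcal X_0$ consist of the finite binary strings and four further examples $g_{y,a}$, for $y,a\in\{0,1\}$. The history $H_{\rm tree}$ labels $g_{y,a}$ by $y$. Assign a bit to each $\hat x\in\mathcal X_0$ by setting $a(g_{y,a})=a$, and $a(\hat x)=0$ if $\hat x$ is a string.

A teacher in $\mathcal T_{\rm tree}$ is given by arbitrary functions $f,z_1,z_2,\ldots:\{0,1\}^*\to\{0,1\}$. It labels strings by $f$. Given a string $v$ and an explanation $\hat x\in\mathcal X_0\setminus\{v\}$, let $u$ be $v$ followed by the bit $a(\hat x)$. The teacher sends

$$\big(z_j\oplus u_jf\big)_{j\le|u|}.$$

If two strings $u,u'$ differ in a common coordinate $j$, then the $j$-th entries of their messages sum to $f$. In contrast, messages along a single branch can hide $f$ completely.

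**Lemma 6** *The pair $(\mathcal T_{\rm tree},H_{\rm tree})$ has a $(2,1/2)$-learner.*

**Proof** Draw independent fair bits $a_1,a_2$. Predict $0$ on every string, with explanation $g_{0,a_1}$, until a mistake occurs on some string $v$. Then predict $1$ on $v$, and predict $0$ on the other strings with explanation $g_{0,a_2}$, until a mistake occurs on some $v'\ne v$.

On an oblivious realizable sequence, $v$ and $v'$ do not depend on $a_1,a_2$. If neither is a prefix of the other, then $va_1$ and $v'a_2$ differ in a common coordinate. Otherwise this happens with probability $1/2$, because of the bit appended to the shorter string. When it happens, the learner recovers $f$ and makes no further mistakes. ∎

**Lemma 7** *The first two statements of Theorem 5 hold.*

**Proof** Let $a_t=a(\hat x_t)$. The adversary presents $x_t=a_1\cdots a_{t-1}$, starting from the empty string. These examples are distinct. A mistake in round $t$ yields the message $(\zeta_1,\dots,\zeta_t)$, where $\zeta_j=z_j\oplus a_jf$.

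Against a deterministic learner, answer with $y_t=1-\hat y_t$ and take every $\zeta_j$ to be the zero function. This is consistent with any teacher that has $f(x_t)=y_t$ and $z_t=a_tf$ for all $t$.

Against a randomized learner, draw all values of $f,z_1,z_2,\dots$ as independent fair bits. The bit $a_t$ is determined by $f$, the learner's seed and $z_1,\dots,z_{t-1}$. Conditioned on these, $\zeta_t$ is uniform. Hence the sequence $(\zeta_t)$ is independent of $f$ and the seed. Given the seed and this sequence, $x_t$ and $\hat y_t$ are determined by the earlier labels, and $f(x_t)$ is a fresh fair bit. The expected number of mistakes is therefore $T/2$, and some fixed teacher attains at least this value. ∎

The third statement of Theorem 5 follows from Lemma 6, Theorem 3 and Observation 2.

## 5. Optimal regret in the $k$-non-realizable setting

Fix an $(m,\delta)$-learner $\mathcal A$ with $m\geq2$. On transcripts that no teacher in $\mathcal T$ could produce, let it give any legal output. In Sections 5.1 and 5.2 and in Appendix A, the constants in $O(\cdot)$ depend only on $m$ and $\delta$.

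### 5.1. The algorithm

The guarantee of $\mathcal A$ holds only on sequences that are independent of its seed, so we cannot feed it just its mistakes. Instead, a simulated copy of $\mathcal A$ samples each round with probability $1/R$, and we play its prediction in the sampled rounds. When a sampled prediction is wrong, we do not know whether the round is an exception. The copy therefore splits into a parent that ignores the round and a child that accepts it.

With $K$ exceptions, each copy needs about $K/R$ children. Copies that have accepted $m$ mistakes need no more features. Thus about $(K/R)^{m-1}$ copies must each be played at rate $1/R$, which is feasible when $R$ is of order $K^{1-1/m}$.

Two difficulties remain. A copy may sample an exception that it predicts correctly, and so accept it without splitting. Also, we must stop playing copies that perform badly, and may thereby stop the right one. We will show that, for a suitable copy, neither event occurs before the learner has gained a large amount of *negative* regret. We run the construction at several values of $R$, so that this gain pays for moving to the next coarser value.

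**Parameters.** Set

$$c=1+\left\lceil\frac{2(m+1)}{\delta}\right\rceil,\qquad \alpha=\frac{\delta e^{-20c}}{4},\qquad \nu=\left\lceil\frac3\alpha\right\rceil,\qquad \beta=2\nu4^m .$$

The algorithm runs in epochs. An epoch has a parameter $K$, which is a power of $4$ with $K\ge\max\{\beta,(12c+15)^2\}$. Let $J\ge 0$ be the largest integer with $\beta4^{Jm}\le K$. For each *scale* $i\in\{0,\dots,J\}$, define

$$R_i=K/4^i,\qquad b_i=4^{i+1},\qquad n_i=\nu(J-i+1).$$

Scale $i$ has $n_i$ complete ordered $b_i$-ary trees of depth $m$. The total number $N$ of internal vertices satisfies

$$N\le\sum_{i=0}^J2n_ib_i^{m-1}\le2\nu4^{(J+1)(m-1)}\sum_{l\ge0}(l+1)4^{-l}\le\frac\beta2\,4^{J(m-1)}\le\frac{R_J}2. \tag{1}$$

By the choice of $J$, we also have

$$16\le R_J\le4\beta^{1/m}K^{1-1/m}. \tag{2}$$

**Vertices and experts.** Each tree has its own independent seed for $\mathcal A$. A vertex is either empty or *occupied* by a transcript. The *proposal* of an occupied vertex in round $t$ is the output of $\mathcal A$ on $x_t$, given the tree's seed and the vertex's transcript. Transcripts contain only labeled examples that were actually observed, so every proposal is a legal output.

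The *experts* of scale $i$ are the root-to-leaf paths of its trees, and we denote this set by $E_i$. An expert adopts the proposal of the deepest occupied vertex on its path. A path $e$ in the $\rho$-th tree of scale $i$ has weight $\pi(e)=1/(\rho(\rho+1)b_i^m)$.

For an expert or an occupied vertex $e$, let $\ell_t(e)\in\{0,1\}$ indicate that its proposed label is wrong in round $t$. For a sequence $F=(F_t)$ of distributions over experts, let $\ell_t(F)=\mathbb E_{e\sim F_t}\ell_t(e)$. A set of rounds in the subscript denotes a sum, as in $\ell_I(F)=\sum_{t\in I}\ell_t(F)$.

We combine the experts using the following lemma, which is proved in Appendix B. It holds for arbitrary binary losses.

**Lemma 8** *Let $\kappa\ge1$, $K\ge(2\kappa+15)^2$, and $R_i=K/4^i$ with $R_J\ge16$. Let $E_0,\dots,E_J$ be disjoint, finite, non-empty sets of experts, with positive weights $\pi$ that sum to at most $1$ on each set. There is a deterministic rule that computes from the past losses a distribution $F_t$ on $\bigcup_iE_i$, with the following guarantee.*

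*Let $u\ge0$, $0\le j\le J$, and $B\subseteq[u]$ with $|B|\le K$. Suppose that experts $e_i\in E_i$ satisfy $\sum_{t\le u}|\ell_t(e_i)-\mathbf 1_B(t)|\le\kappa R_i$ for all $0\le i\le j$. Then for every interval $I\subseteq[u]$,*

$$\ell_I(F)\le\ell_I(e_j)+C_\kappa\sum_{i=0}^j\sqrt{R_i}\left(i+1+\ln\frac1{\pi(e_i)}\right),$$

*where $C_\kappa$ depends only on $\kappa$.*

---

**Algorithm 1** One epoch with parameter $K$

Occupy every root by the transcript of length zero, and mark it *active*. For $t=1,2,\dots$:

1. Receive $x_t$ and compute the proposals of all occupied vertices. Compute $F_t$ by Lemma 8 with $\kappa=6c$.
2. Independently of the past, draw $U_t$. It equals each internal vertex of scale $i$ with probability $1/R_i$, and equals "none" with the remaining probability.
3. If $U_t$ is an active vertex, output its proposal. Otherwise, output the proposal of an expert drawn from $F_t$. Observe the feedback.
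4. If $U_t$ is active and its proposal was correct, append the round to its transcript.
5. If $U_t$ is active and its proposal was wrong, leave its transcript unchanged. Occupy its first empty child, if there is one, by that transcript extended with the current round, including $\phi_t$. Mark the child active if it is internal.
6. Every leaf that is a child of $U_t$ and made a correct proposal in this round appends the round, with its own proposal, to its transcript. This requires no feature, and is done whether or not $U_t$ is active.
7. Permanently *deactivate* every active vertex $v$ with $\ell_I(v)-\ell_I(F)\ge5cR_i$. Here $i$ is the scale of $v$, and $I$ is the set of rounds in which $v$ has made a proposal.
8. If $\ell_{[t]}(F)\ge K$, end the epoch.

---

Step 2 is well defined by (1). The algorithm $\mathcal A'$ of Theorem 3 runs epochs with parameters $K_0,4K_0,16K_0,\dots$, each with fresh randomness, where $K_0$ is the smallest admissible value.

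### 5.2. The mistake upper bound

The theorem follows from a bound for a single epoch.

**Lemma 9** *There is a constant $C=C(m,\delta)$ with the following property. Run Algorithm 1 on an oblivious sequence with a true teacher in $\mathcal T$ and an exception set $B$ of any size. Let $\tau$ be the last round played and $M$ the number of mistakes. Then*

$$\mathbb E\big[M-|B\cap[\tau]|\big]\le CK^{1-1/m}.$$

*If $|B|\le K/2$, then step 8 ends the epoch with probability at most $CK^{-1/m}$.*

**Proof [of Theorem 3]** Conditioned on the past at the start of an epoch, the remaining rounds form a fixed sequence with at most $k$ exceptions. Lemma 9 therefore applies to each epoch. Let $K^*$ be the first epoch parameter that is at least $\max\{2k,(8C)^m\}$, so that $K^*=O(k+1)$. The epoch with parameter $4^lK^*$ is reached with probability at most $8^{-l}$. Each exception belongs to only one epoch. Hence the expected number of mistakes is at most

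$$k+C\sum_{l\ge1}(4^{-l}K^*)^{1-1/m}+C\sum_{l\ge0}8^{-l}(4^lK^*)^{1-1/m}=k+O\big((k+1)^{1-1/m}\big).\qquad∎$$

We now state the three steps behind Lemma 9. The full proofs are in Appendix A. First, step 7 keeps exploration cheap, even though it may take up a constant fraction of the rounds.

**Lemma 10** *In the setting of Lemma 9, $\mathbb E[M]\le\mathbb E[\ell_{[\tau]}(F)]+3cR_J$.*

For the other two steps, fix a sequence of length $T$ with $|B|\le K$, and run Algorithm 1 on all of it, ignoring step 8. The following objects are used only in the analysis.

In a given tree of scale $i$, define a *pointer* $v_t$, where $v_1$ is the root. If $t\notin B$ and a child of $v_t$ becomes occupied in round $t$, then $v_{t+1}$ is that child. Otherwise $v_{t+1}=v_t$. Let $\bar v_t$ be $v_t$ if $v_t$ is internal, and its parent otherwise. The *sample* of the tree is

$$S=\{t\in[T]:U_t=\bar v_t\}.$$

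The *ideal proposal* in round $t$ is the output of $\mathcal A$ on $x_t$, with the tree's seed, after running on the realizable sequence $(x_s,h^*)_{s\in S\setminus B,\ s<t}$. Let $\ell_t^*$ indicate that its label differs from $y_t$, and define

$$G=\{t\in[T]\setminus B:\ell^*_t=1\},\qquad D=\{t\in B:\ell^*_t=0\}.$$

Then

$$\ell_t^*-\mathbf 1_B(t)=\mathbf 1_G(t)-\mathbf 1_D(t). \tag{3}$$

We call the tree *sound* if:

- (a) $|G\cap S|\le m$;
- (b) $|G|\le cR_i$;
- (c) $S$ avoids the first $\min\{|D|,5cR_i\}$ elements of $D$;
- (d) $|B\cap S|<b_i$.

**Lemma 11** *For every scale $i$ and $0\le n\le n_i$, the probability that none of the first $n$ trees of scale $i$ is sound is at most $(1-\alpha)^n+(m+1)n^2/R_i$.*

Let $\mathcal I$ be the set of scales that have a sound tree. For $i\in\mathcal I$, let $\rho_i$ be the index of the first such tree. With $\kappa=6c$, define

$$\Gamma=C_{\kappa}\sum_{i\in\mathcal I}\sqrt{R_i}\,\Big(i+1+\ln\big(\rho_i(\rho_i+1)b_i^m\big)\Big),\qquad Z=2\Gamma+cR_J+4c\sum_{i\notin\mathcal I}R_i .$$

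**Lemma 12** *In every run, every $\tau\le T$ with $\ell_{[\tau]}(F)\le K+1$ satisfies $\ell_{[\tau]}(F)-|B\cap[\tau]|\le Z$. Moreover, $\mathbb E[Z]=O(K^{1-1/m})$.*

### 5.3. A matching lower bound

The exponent of Theorem 3 cannot be improved, even for $\delta=1$.

**Theorem 13** *For every $m\ge2$ there is a class $\mathcal T$ with two labels and a countable history $H$, such that $(\mathcal T,H)$ has an $(m,1)$-learner and, for all $k\ge2$,*

$$\mathcal M_k^{\rm obl}(\mathcal T,H)\ge k+\tfrac18k^{1-1/m}.$$

**Proof** Let $\mathcal X_0$ consist of the positive integers, examples $d_j$ for $j\in[m-1]$, examples $q_w$ for $w\in\mathbb Z_{\ge0}^{m-1}$, and one more example $g$. The history labels $g$ by $1$, and all $d_j$ and $q_w$ by $0$.

A teacher is given by a labeling $f$ of the positive integers and a *password* $w\in\mathbb Z_{\ge0}^{m-1}$. On an integer $x$ with $f(x)=1$, it sends $w_j$ if the explanation is $d_j$, and it sends $f$ if the explanation is $q_w$. Otherwise it is silent. A learner that predicts $0$ learns $w$ from its first $m-1$ mistakes, and $f$ from the next one. This gives an $(m,1)$-learner.

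*The adversary.* Let $b=\lceil k^{1/m}\rceil\ge2$. Independently and uniformly, draw $w\in\{0,\dots,b-1\}^{m-1}$ and, for each $t\geq 1$, a label $y_t\in\{0,1\}$ and a shift $\xi_t\in\{0,\dots,b-1\}$. Set $x_t=t$. The true teacher has password $w$ and labeling $f(t)=y_t\mathbf 1\{\xi_t=0\}$.

Round $t$ is an exception if $y_t=1$ and $\xi_t\ne0$, which has probability $\theta=\frac12-\frac1{2b}$. In such a round, the teacher labels $x_t$ by $1$, answers $d_j$ by sending $(w_j+\xi_t)\bmod b$, and is otherwise silent. The sequence ends at the round $\tau$ of the $k$-th exception. It is drawn independently of the learner, so it suffices to bound the number of mistakes on average over this draw.

*The password is hard to find.* Let $\sigma$ be the first round in which $f(t)=1$ and the explanation is $q_w$, with $\sigma=\infty$ if there is none. Consider a modified interaction in which $q_w$ is always answered by silence. The learner's outputs in the two interactions agree up to and including round $\sigma$.

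In the modified interaction, each value $(w_j+\xi_t)\bmod b$ is uniform given $w$, $y_t$ and the past. The learner's view is therefore independent of $w$, and it chooses $q_w$ in a given round $t$ with probability at most $b^{-(m-1)}$. Independently of this, $f(t)=1$ with probability $1/(2b)$. Hence

$$\mathbb P(\sigma\le k)\le \frac{k}{2b^m}\le\frac12.$$

*Counting mistakes.* Condition on the learner's seed, on $w$, and on $(y_s,\xi_s)_{s\ne t}$. This determines whether $t\le\tau$ and whether $t\le\sigma$.

If $t\le\min\{\tau,\sigma\}$, it also determines $\hat y_t$, so the mistake probability is $1/2$. If $\sigma<t\le\tau$, then $\hat y_t$ is a function of $f(t)$. If this function maps $0$ to $0$, the learner errs whenever $t$ is an exception. If it maps $0$ to $1$, the learner errs whenever $y_t=0$. In both cases the mistake probability is at least $\theta$.

Since $\theta\,\mathbb E[\tau]=k$ and $\tau\ge k$, the expected number of mistakes is at least

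$$\theta\,\mathbb E[\tau]+\frac1{2b}\,\mathbb E[\min\{\tau,\sigma\}]\ge k+\frac k{4b}\ge k+\frac18k^{1-1/m}.\qquad∎$$

## References

Noga Alon, Omri Ben-Eliezer, Yuval Dagan, Shay Moran, Moni Naor, and Eylon Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*, 2021.

Sajad Ashkezari and Shai Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

Omri Bar Oz, Tosca Lechner, and Sivan Sabato. Discriminative feature feedback with general teacher classes. In *ALT*, PMLR 313, 2026.

Shai Ben-David, Dávid Pál, and Shai Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

Niv Buchbinder, Shahar Chen, and Joseph Naor. Competitive analysis via regularization. In *SODA*, 2014.

Nicolò Cesa-Bianchi, Pierre Gaillard, Claudio Gentile, and Sébastien Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017.

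Liyu Chen, Haipeng Luo, and Chen-Yu Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *COLT*, 2021.

Sanjoy Dasgupta and Sivan Sabato. Robust learning from discriminative feature feedback. In *AISTATS*, 2020.

Sanjoy Dasgupta, Akansha Dey, Nicholas Roberts, and Sivan Sabato. Learning from discriminative feature feedback. In *NeurIPS*, 2018.

Yuval Filmus, Steve Hanneke, Idan Mehalel, and Shay Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *COLT*, 2023.

Yuval Filmus, Steve Hanneke, Idan Mehalel, and Shay Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. In *NeurIPS*, 2024.

Mark Herbster and Manfred K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1:281–309, 2001.

Valentio Iverson, Tosca Lechner, and Sivan Sabato. On the importance of randomization in discriminative feature feedback. In *COLT*, PMLR 336:3693–3715, 2026.

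Vinod Raman, Unique Subedi, and Ambuj Tewari. A characterization of multioutput learnability. arXiv:2301.02729, 2023.

Sivan Sabato. Improved robust algorithms for learning with discriminative feature feedback. In *AISTATS*, 2023.

Adi Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.

## Appendix A. Proof of Lemma 9

We begin with the cost of exploration.

**Proof [of Lemma 10]** Write $i(v)$ for the scale of a vertex $v$. The event $t\le\tau$, the set of active vertices and all losses of round $t$ are determined by the fixed sequence, the seeds and the draws of earlier rounds. Conditioned on these, the probability of a mistake in a round $t\le\tau$ is exactly

$$\ell_t(F)+\sum_{v\text{ active in round }t}\frac{\ell_t(v)-\ell_t(F)}{R_{i(v)}}.$$

By step 7, the sum of $\ell_t(v)-\ell_t(F)$ over the rounds $t\le\tau$ in which $v$ is active is at most $5cR_{i(v)}+1\le6cR_{i(v)}$. The second term therefore contributes at most $6cN$ in total, and $6cN\le3cR_J$ by (1). ∎

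Next we show that sound trees are likely to exist. The samples of different trees are disjoint, and hence dependent, so we reveal them one at a time.

**Proof [of Lemma 11]** Write $R=R_i$ and $p=1/R$. Let $V_t=\rho$ if $t$ belongs to the sample $S_\rho$ of the $\rho$-th tree of scale $i$, and let $V_t=0$ if there is no such tree. In each tree, $\bar v_t$ is an internal vertex that is determined before $U_t$ is drawn. Thus, given all the seeds and the past, $V_t=\rho$ with probability $p$ for each $\rho\in[n_i]$. It follows that the $V_t$ are i.i.d. and independent of the seeds.

Fix a tree $\rho\le n$, with seed $\omega$, sample $S=S_\rho$ and sets $G,D$. Both $G$ and $D$ are functions of $\omega$ and $S\setminus B$. Define

$$O=[T]\setminus(S_1\cup\dots\cup S_{\rho-1}),\qquad G'=\{t\in G:|G\cap S\cap[t-1]|\le m\}.$$

Whether $t\in G'$ is determined by $\omega$ and $S\cap[t-1]$. We always have $|G'\cap S|\le m+1$, and (a) implies $G'=G$. Call the tree *almost sound* if it satisfies (a), (c), (d) and

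- (b′) $|G\cap O|\le(c-1)R$.

Condition on the seeds and samples of the trees $1,\dots,\rho-1$ of this scale. This determines which of them are almost sound. Now $S$ is independent of $\omega$, and contains each round of $O$ independently with probability $q=p/(1-(\rho-1)p)$. By (1), $p\le q\le2p$.

The set $G\cap S$ consists of the mistakes of $\mathcal A$ on the realizable sequence indexed by $S\setminus B$. This sequence is independent of $\omega$, so (a) has probability at least $\delta$. Furthermore,

$$q\,\mathbb E|G'\cap O|=\mathbb E|G'\cap S|\le m+1.$$

By Markov's inequality, $|G'\cap O|>(c-1)R$ has probability at most $(m+1)/(c-1)\le\delta/2$. So (a) and (b′) hold together with probability at least $\delta/2$.

Condition in addition on $\omega$ and $S\setminus B$. This determines (a), (b′) and $D$, and leaves the distribution of $S\cap B$ unchanged. Condition (c) then has probability at least $(1-2p)^{5cR}\ge e^{-20c}$. Given (c), the expectation of $|B\cap S|$ is at most $2pK=b_i/2$, so (d) has probability at least $1/2$.

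Thus each tree is almost sound with probability at least $\alpha$, conditioned on the earlier trees. The probability that none of the first $n$ is almost sound is at most $(1-\alpha)^n$.

If tree $\rho$ is almost sound but not sound, then $|G'\setminus O|>R$. We bound the probability of this event without any conditioning. Since $V_t$ is independent of the event $t\in G'$,

$$\mathbb E|G'\setminus O|=(\rho-1)p\,\mathbb E|G'|=(\rho-1)\,\mathbb E|G'\cap S|\le n(m+1).$$

Markov's inequality and a union bound over $\rho\le n$ give the term $(m+1)n^2/R$. ∎

Say that a tree of scale $i$ is *intact through $u$* if it is sound, $|D\cap[u]|\le5cR_i$, and for every $t\le u$ the vertex $v_t$ has not been deactivated before round $t$. An intact tree follows its ideal proposals.

**Lemma 14** *If a tree is intact through $u$, then it contains an expert $e$ such that $\ell_t(e)=\ell_t(v_t)=\ell_t^*$ for all $t\le u$.*

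**Proof** We show by induction that at the start of each round $t\le u$, the transcript of $v_t$ is the one that defines the ideal proposal. This is clear for $t=1$. For the inductive step there are four cases.

- If $t\notin S$, neither transcript changes, and the pointer stays.
- If $t\in S\cap B$, then $t\notin D$, by (c) and the bound on $|D\cap[u]|$. So the proposal of $v_t$ is wrong. Its transcript does not change, and the pointer stays because $t\in B$. The ideal transcript also skips this round.
- If $t\in S\setminus B$ and the proposal is correct, then both transcripts gain the round. For $v_t$, this happens in step 4 if it is internal and in step 6 if it is a leaf.
- If $t\in S\setminus B$ and the proposal is wrong, then $v_t$ is internal, since the transcript of a leaf already contains $m$ mistakes and (a) holds. So $v_t$ is active and is played, and it receives the feedback of $h^*$. Its earlier children were all occupied in rounds of $B\cap S$, so it has an empty child by (d). The pointer moves to the newly occupied child, which holds the new ideal transcript.

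For $u=0$ any expert will do, so let $u\geq 1$. If $v_u$ is a leaf, let $e$ be the path to it. Otherwise let $e$ be a path through the last child of $v_u$, which by (d) is still empty at the start of round $u$. Each non-root vertex on the path to $v_u$ becomes occupied exactly when the pointer moves to it. Hence $v_t$ is the deepest occupied vertex of $e$ at the start of every round $t\le u$. ∎

We can now show that when a scale stops being intact, the learner has gained enough to move to the next coarser scale.

**Proof [of Lemma 12]** For an interval $I$, let $\mathrm{Reg}(I)=\ell_I(F)-|B\cap I|$. For each $i\in\mathcal I$, consider the first sound tree of scale $i$, and denote its sets by $G_i,D_i$. Say that scale $i$ is intact through $u$ if $i\in\mathcal I$ and this tree is intact through $u$.

Suppose that scales $0,\dots,j$ are intact through $u$. By (3), the experts $e_i$ of Lemma 14 satisfy

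$$\sum_{t\le u}|\ell_t(e_i)-\mathbf 1_B(t)|\le|G_i|+|D_i\cap[u]|\le6cR_i.$$

Lemma 8 and (3) then give, for every interval $I\subseteq[u]$,

$$\mathrm{Reg}(I)\le|G_j\cap I|-|D_j\cap I|+\Gamma. \tag{4}$$

Next, suppose that a scale $i\in\mathcal I$ is not intact through $\tau$. Let $u<\tau$ be the largest index through which it is intact. Then one of the following holds:

- (A) $|D_i\cap[u]|=5cR_i$.
- (B) The vertex $v_u$ is deactivated in round $u$.

In case (B), the rounds in which $v_u$ has made a proposal form an interval $I$ that ends at $u$, and the pointer was at $v_u$ throughout $I$. By step 7, Lemma 14 and (3),

$$\mathrm{Reg}(I)\le\ell^*_I-5cR_i-|B\cap I|\le|G_i|-5cR_i\le-4cR_i. \tag{5}$$

Neither case can occur for $i=0$, because $R_0=K$, $|D_0|\le K$ and $\mathrm{Reg}(I)\ge-K$.

If $0\notin\mathcal I$, then $\mathrm{Reg}([\tau])\le K+1\le4cR_0\le Z$. Otherwise scale $0$ is intact through $\tau$. Let $j\ge0$ be the largest index such that all of the scales $0,\dots,j$ are intact through $\tau$. There are four cases.

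1. *$j=J$.* By (4), $\mathrm{Reg}([\tau])\le cR_J+\Gamma$.
2. *$j<J$ and $j+1\notin\mathcal I$.* By (4), $\mathrm{Reg}([\tau])\le cR_j+\Gamma=4cR_{j+1}+\Gamma$.
3. *Scale $j+1$ is in case (A) at time $u$.* Applying (4) with $j+1$ in place of $j$ gives $\mathrm{Reg}([u])\le-4cR_{j+1}+\Gamma$. Applying (4) with $j$ bounds the regret on $[\tau]\setminus[u]$ by $cR_j+\Gamma$. Since $R_j=4R_{j+1}$, the total is at most $2\Gamma$.
4. *Scale $j+1$ is in case (B), with interval $I$.* The set $[\tau]\setminus I$ consists of at most two intervals. By (4), their total regret is at most $|G_j|+2\Gamma\le4cR_{j+1}+2\Gamma$. Adding (5) gives a total of at most $2\Gamma$.

In all cases, $\mathrm{Reg}([\tau])\le Z$.

It remains to bound $\mathbb E[Z]$. Recall that $n_i=\nu(J-i+1)$ and $R_i=4^{J-i}R_J$. By Lemma 11,

$$\mathbb E\big[\rho_i\mathbf 1\{i\in\mathcal I\}\big]\le\sum_{n=0}^{n_i-1}\left((1-\alpha)^n+\frac{(m+1)n^2}{R_i}\right)\le\frac1\alpha+\frac{(m+1)n_i^3}{R_i}=O(1).$$

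Since $\ln(\rho(\rho+1))\le2\rho$ and $\ln b_i^m=m(i+1)\ln 4$, we get

$$\mathbb E[\Gamma]=O\Big(\sqrt K\sum_{i\ge0}(i+1)2^{-i}\Big)=O(\sqrt K).$$

Also $(1-\alpha)^{n_i}\le e^{-3(J-i+1)}\le8^{-(J-i)}$, so Lemma 11 gives

$$\mathbb E\sum_{i\notin\mathcal I}R_i\le\sum_{i=0}^J\Big(2^{-(J-i)}R_J+(m+1)n_i^2\Big)=O\big(R_J+(J+1)^3\big).$$

The claim follows from (2), $J\le\log_4K$ and $m\ge2$. ∎

**Proof [of Lemma 9]** Let $T'$ be the length of the longest prefix of the sequence that contains at most $K$ exceptions. This length is not random. Define $Z$ by running Algorithm 1 on this prefix without step 8, using the same randomness as the actual run. The two runs agree up to round $\min\{\tau,T'\}$.

By step 8, $\ell_{[\tau]}(F)\le K+1$. If $\tau>T'$, then $|B\cap[\tau]|\ge K+1$. If $\tau\le T'$, then Lemma 12 applies. In both cases,

$$\ell_{[\tau]}(F)-|B\cap[\tau]|\le Z.$$

Lemma 10, Lemma 12 and (2) now give

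$$\mathbb E\big[M-|B\cap[\tau]|\big]\le\mathbb E[Z]+3cR_J=O(K^{1-1/m}).$$

If $|B|\le K/2$ and step 8 ends the epoch, then $Z\ge K/2$. By Markov's inequality, this has probability $O(K^{-1/m})$. ∎

## Appendix B. Proof of Lemma 8

We first give a rule for a single level. It is mirror descent with a shifted entropy, which drops an option once its squared losses exceed a budget.

**Lemma 15** *Let $A$ be a finite non-empty set of options, with shifts $s(a)\in(0,1]$. Let $0<\eta\le1/2$ and $W\ge0$. There is a deterministic rule that computes a distribution $w_t$ on $A$ from the past loss vectors $g_1,\dots,g_{t-1}\in[-2,2]^A$, with the following guarantee. If $\sum_{t\le u}g_t(a^*)^2\le W$, then for every interval $I\subseteq[u]$,*

$$\sum_{t\in I}\big(\langle w_t,g_t\rangle-\eta\langle w_t,g_t^2\rangle\big)\le\sum_{t\in I}g_t(a^*)+\frac{2+\ln(1/s(a^*))}{\eta}+\eta\|s\|_1(W+4).$$

**Proof** Operations on vectors are coordinatewise. For positive vectors $p,q$, let

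$$\mathrm{KL}(p\|q)=\sum_a\Big(p(a)\ln\frac{p(a)}{q(a)}-p(a)+q(a)\Big).$$

Let $A_t=\{a:\sum_{t'<t}g_{t'}(a)^2\le W\}$ and $\bar g_t=g_t\mathbf 1_{A_t}$. Let $P_t$ be the compact convex set of vectors $w+s$, where $w$ is a distribution supported on $A_t$. Start from any $p_1\in P_1$, and set

$$p_{t+1}=\operatorname*{argmin}_{p\in P_{t+1}}\mathrm{KL}\big(p\,\|\,p_te^{-\eta\bar g_t}\big),\qquad w_t=p_t-s.$$

If $A_t$ becomes empty, use the uniform distribution from then on.

Let $p^*=\mathbf 1_{\{a^*\}}+s$. By assumption, $p^*\in P_t$ for all $t\le u+1$. We use the Pythagorean inequality for Bregman projections, and the bound $e^{-x}\le1-x+x^2$ for $x\ge-1$. For $t\le u$, these give

$$\mathrm{KL}(p^*\|p_{t+1})\le\mathrm{KL}\big(p^*\|p_te^{-\eta\bar g_t}\big)\le\mathrm{KL}(p^*\|p_t)+\eta\langle p^*-p_t,\bar g_t\rangle+\eta^2\langle p_t,\bar g_t^2\rangle. \tag{6}$$

Since $w_t$ is supported on $A_t$ and $a^*\in A_t$,

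$$\langle p^*-p_t,\bar g_t\rangle=g_t(a^*)-\langle w_t,g_t\rangle,\qquad \langle p_t,\bar g_t^2\rangle=\langle w_t,g_t^2\rangle+\langle s,\bar g_t^2\rangle.$$

By the definition of $A_t$, we have $\sum_t\langle s,\bar g_t^2\rangle\le\|s\|_1(W+4)$. Finally, $p^*$ and $p_t$ have the same total mass, and $p_t\ge s$. Hence

$$0\le \mathrm{KL}(p^*\|p_t)\le(1+s(a^*))\ln\Big(1+\frac1{s(a^*)}\Big)\le2+\ln\frac1{s(a^*)}.$$

Summing (6) over $I$ and dividing by $\eta$ proves the lemma. ∎

**Proof [of Lemma 8]** Let $\lambda_i=2^i/\sqrt K$ for $-1\le i\le J$. Thus $\lambda_i=R_i^{-1/2}\le1/4$ for $i\geq 0$. Let $W=(4\kappa+6)K$. Add a level $E_{-1}=\{e_{-1}\}$ containing a formal expert with $\ell_t(e_{-1})=0$, which is never played.

*The rule.* For every expert $e$ we define distributions $Q^e_t$ over the real experts, working from level $J$ to level $-1$. For $e\in E_J$, let $Q_t^e$ be the point mass at $e$. For $e\in E_{i-1}$, where $0\le i\le J$, run the rule of Lemma 15 with $\eta=\lambda_i/4$, budget $W$, and the following options:

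- one option for each $e'\in E_i$, which recommends $Q_t^{e'}$ and has shift $4^{-i}\pi(e')$;
- if $i\ge1$, a *default* option, which recommends the point mass at $e$ and has shift $4^{-i}$.

Let $\Delta_t(a)\in[-1,1]$ be the expected loss of the recommendation of option $a$, minus $\ell_t(e)$. The loss given to the rule is

$$g_t(a)=\Delta_t(a)+\lambda_i|\Delta_t(a)|.$$

Let $Q_t^e$ be the mixture of the recommendations with weights $w_t$. The output is $F_t=Q_t^{e_{-1}}$.

*One level.* For $e\in E_i$, define the penalized loss

$$\Psi_t(e)=\ell_t(Q^e)+\lambda_i\,|\ell_t(Q^e)-\ell_t(e)|.$$

Consider the rule that belongs to some $e\in E_{i-1}$. We have $g_t^2\le2|\Delta_t|$ and $\lambda_i-2\eta=\lambda_{i-1}$. Therefore

$$\langle w_t,g_t\rangle-\eta\langle w_t,g_t^2\rangle\ge\langle w_t,\Delta_t\rangle+\lambda_{i-1}\langle w_t,|\Delta_t|\rangle\ge\Psi_t(e)-\ell_t(e). \tag{7}$$

The shifts sum to at most $2\cdot4^{-i}$, so $\eta\|s\|_1(W+4)\le(2\kappa+4)\sqrt{R_i}$. For an option with shift $4^{-i}x$, the last two terms in Lemma 15 thus sum to at most

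$$\gamma_i(x):=\sqrt{R_i}\,\big(6i+2\kappa+12+4\ln(1/x)\big).$$

We use this notation also for $i=J+1$, with $R_{J+1}=R_J/4$. Note that $\gamma_i(1)\le(2\kappa+15)\sqrt K\le K$.

The default option has $g_t=0$, so it always meets the budget. By Lemma 15 and (7), every $e\in E_i$ with $0\le i<J$ satisfies, on every interval $I$,

$$\ell_I(Q^e)\le\Psi_I(e)\le\ell_I(e)+\gamma_{i+1}(1). \tag{8}$$

For $i=J$, (8) holds trivially.

*The chain.* Let $e_0,\dots,e_j$ be as in the statement. Each of them, and also $e_{-1}$, has loss at most $(\kappa+1)K$ on $[u]$. For $0\le i\le j$, consider the option $e_i$ in the rule that belongs to $e_{i-1}$. By (8),

$$\sum_{t\le u}g_t(e_i)^2\le2\big(\ell_{[u]}(Q^{e_i})+\ell_{[u]}(e_{i-1})\big)\le2\big(2(\kappa+1)K+K\big)=W.$$

So this option meets the budget. By the triangle inequality,

$$g_t(e_i)\le\Psi_t(e_i)-\ell_t(e_{i-1})+\lambda_i|\ell_t(e_i)-\ell_t(e_{i-1})|.$$

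Moreover, $\sum_{t\le u}|\ell_t(e_i)-\ell_t(e_{i-1})|\le5\kappa R_i$. For $i\ge1$ this follows by comparing both loss sequences with $\mathbf 1_B$. For $i=0$ it follows from $(\kappa+1)K\le5\kappa R_0$. Hence Lemma 15 and (7) give, for every interval $I\subseteq[u]$,

$$\Psi_I(e_{i-1})\le\Psi_I(e_i)+5\kappa\sqrt{R_i}+\gamma_i(\pi(e_i)).$$

Summing over $i=0,\dots,j$ and applying (8) to $e_j$, we obtain

$$\ell_I(F)\le\Psi_I(e_{-1})\le\ell_I(e_j)+\gamma_{j+1}(1)+\sum_{i=0}^j\Big(5\kappa\sqrt{R_i}+\gamma_i(\pi(e_i))\Big).$$

This is the claimed bound, with a constant $C_\kappa$ that depends only on $\kappa$. ∎
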